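\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[text={425pt,650pt},centering]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ol}{\overline}

\begin{document}

\title[Steering to flocks with one cutoff]
{Steering discrete semilinear wave equations to flocks with one cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Strikwerda, Tran and Tran on finite, periodic, fully actuated harmonic lattices with Rayleigh--Helmholtz forcing. If the pointwise control bound exceeds both the peak self-propulsion force and the elastic forces of a prescribed moving or stationary flock, then every initial state can be steered exactly to that flock in finite time. We damp the velocities toward that of the flock and join the damped trajectory to the flock with one cutoff in time. The argument needs only the convergence of the velocities, and it treats all these targets at once. A separate estimate gives an explicit sufficient time for the whole construction, with no claim of optimality.
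\end{abstract}

\maketitle

\section{Introduction}

\subsection{Brief overview}

In an active harmonic lattice, each particle is tied to its neighbors by springs and is propelled by the Rayleigh--Helmholtz force
\[
f(v)=(\alpha-\beta v^2)v,\qquad \alpha,\beta>0.
\]
A flock is a rigid motion of the lattice at a velocity where $f$ vanishes. Carrillo, Kalise, Rossi and Tr\'elat \cite{CKRT} steered planar swarms with this propulsion to flocks and mills by bounded controls. Their proof combines Jurdjevic--Quinn damping \cite{JQ}, a LaSalle-type argument, local controllability and quasi-static deformation.

For the lattice, Strikwerda, Tran and Tran \cite{STT} proved exact steering to a prescribed flock under the two conditions \eqref{eq:M} and \eqref{eq:margin} below. They first show, in two lemmas, that a feedback sends both the velocities and the elastic forces to zero. Four more phases then stop the particles, accelerate them, flatten the profile, and deform it into the moving target. Each phase has its own control and its own estimate, and stationary targets require another two interpolations. We know of no other proof of this result.

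The proof given here rests on one observation. The control that produces a trajectory $w$ is $(w_{tt}-\Delta w)-f(w_t)$, so the acceleration and the elastic force enter only through their difference. Along a trajectory driven by a velocity feedback, this difference is a function of the velocity. Hence, as soon as the velocities converge to that of the flock, we can pass slowly from the damped trajectory to the flock. We need not prove that the elastic forces converge, and we need not reach any intermediate flock. One identity, \eqref{eq:key} below, replaces the second lemma of \cite{STT} and all the later phases. No invariance principle or local controllability theorem is used.

The tools themselves are classical. Energy damping and the recovery of a control from a planned path are used in \cite{CKRT,STT}, and gluing trajectories by a cutoff is a standard device. Slow passage between steady states of wave equations appears in \cite{CT} and, with constrained controls, in \cite{PZ}. For the usual scheme of stabilization followed by local control, see \cite{JL}. For recent work on asymptotic stabilization of particle systems in the frame of the target, see \cite{HJT}.

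\subsection{Settings and main goals}

Fix $D,n\in\N$, and put $h=1/D$, $\Lambda=h\Z^n$ and $\ol\Lambda=\Lambda/\Z^n$. We identify $\Z^n$-periodic functions on $\Lambda$ with vectors in $\R^{\ol\Lambda}$. On this space, $(\cdot,\cdot)$ is the Euclidean inner product, $|\cdot|$ is its norm, and $\|\cdot\|_\infty$ is the maximum norm. Real numbers stand for constant vectors, and scalar functions act componentwise. With $l'\sim l$ denoting the $2n$ nearest neighbors of $l$ in $\Lambda$, let
\[
(\Delta q)_l=\sum_{l'\sim l}\frac{q_{l'}-q_l}{h^2}.
\]
This operator is symmetric, vanishes on constants, and satisfies
\begin{equation}\label{eq:form}
-(\Delta q,q)=\frac12\sum_{l\in\ol\Lambda}\sum_{l'\sim l}\frac{(q_{l'}-q_l)^2}{h^2}.
\end{equation}
The controlled lattice is
\begin{equation}\label{eq:wave}
\begin{cases}
\ddot w-\Delta w=f(\dot w)+u\qquad\text{for } t>0,\\
w(0)=w_0,\quad \dot w(0)=w_1,
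\end{cases}
\end{equation}
where $u$ belongs to the set $\cA_M$ of measurable maps $[0,\infty)\to\R^{\ol\Lambda}$ with $\|u(t)\|_\infty\le M$ for a.e.\ $t$. Solutions are unique because $f$ is locally Lipschitz. We write $v_*=\sqrt{\alpha/\beta}$.

\begin{defn}
A flock is a trajectory $\varphi(t)=\bar\varphi+\bar vt$ with $\bar\varphi\in\R^{\ol\Lambda}$ and $\bar v\in\{0,\pm v_*\}$. It is stationary if $\bar v=0$ and moving otherwise.
\end{defn}

Since $f(\bar v)=0$, a flock is maintained by the constant control $-\Delta\bar\varphi$. Our goal is to reach it from arbitrary data, under the same assumption as in \cite{STT}.

\begin{ass}
The control bound satisfies
\begin{equation}\label{eq:M}
M>F_*:=\max_{|v|\le v_*}|f(v)|=\frac{2}{3\sqrt3}\sqrt{\frac{\alpha^3}{\beta}}.
\end{equation}
\end{ass}

The spare force $M-F_*$ will be spent on a friction with coefficient
\[
\kappa=\min\left\{2\alpha,\frac{M-F_*}{2v_*}\right\}>0.
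\]

\subsection{Main results}

\begin{thm}\label{thm:main}
Assume \eqref{eq:M}. Let $w_0,w_1\in\R^{\ol\Lambda}$, and let $\varphi(t)=\bar\varphi+\bar vt$ be a moving or stationary flock with
\begin{equation}\label{eq:margin}
\mu:=M-\|\Delta\bar\varphi\|_\infty>0.
\end{equation}
For every sufficiently large $T$, there is a continuous control $u\in\cA_M$ for which the solution of \eqref{eq:wave} satisfies $w(t)=\varphi(t)$ for all $t\ge T$.
\end{thm}

This contains all three theorems of \cite{STT}. Theorems 1.2 and 1.3 there are the cases $\bar v=v_*$ and $\bar v=0$, and Theorem 1.1 there follows by taking $\varphi(t)=v_*t$.

In \cite{STT}, explicit durations are given for the later phases but not for the feedback phase. One more estimate, which Theorem \ref{thm:main} does not need, bounds our total time.

\begin{thm}\label{thm:time}
Under the hypotheses of Theorem \ref{thm:main}, set
\begin{gather*}
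\rho=\bigl(|w_1-\bar v|^2-(\Delta w_0,w_0)\bigr)^{1/2},\qquad L=3\beta(2v_*+\rho)^2,\\
R=\|w_0-\bar\varphi\|_\infty+\frac{4\rho(3+L^2)}{\kappa}.
\end{gather*}
Then the conclusion of Theorem \ref{thm:main} holds for every
\begin{equation}\label{eq:T}
T\ge\max\left\{1,\frac{5R}{v_*},\frac{(6L+32)R}{\mu}\right\}.
\end{equation}
\end{thm}

\subsection*{Organization of the paper}
Section \ref{sec:main} contains the whole proof of Theorem \ref{thm:main}. Section \ref{sec:time} adds the estimate behind Theorem \ref{thm:time}, and Section \ref{sec:end} discusses the scope of the method.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first construct a trajectory whose velocities tend to $\bar v$, and then cut it off.

Let $\sigma(v)$ be the point of $[-v_*,v_*]$ nearest to $v\in\R$. Define the feedback $k$ and the resulting velocity force $g$ by
\[
k(v)=-f(\sigma(v))-\kappa\,(\sigma(v)-\bar v),\qquad g=f+k.
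\]
Then $|k|\le F_*+2\kappa v_*\le M$. The function $g$ is locally Lipschitz and $g(\bar v)=0$. Moreover, $g'=-\kappa$ for $|v|<v_*$, and $g'=f'\le-2\alpha\le-\kappa$ for $|v|>v_*$. Therefore
\begin{equation}\label{eq:friction}
(v-\bar v)\,g(v)\le-\kappa(v-\bar v)^2\qquad\text{for all } v\in\R.
\end{equation}
Let $x$ be the solution of
\begin{equation}\label{eq:damped}
\ddot x-\Delta x=g(\dot x),\qquad x(0)=w_0,\quad\dot x(0)=w_1,
\end{equation}
and write $y=x-\varphi$ and $z=\dot y=\dot x-\bar v$.

\begin{lem}\label{lem:z}
The solution $x$ exists for all $t\ge0$, and $z(t)\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
Let $V=\frac12|z|^2-\frac12(\Delta x,x)\ge0$. Since $\Delta x$ is orthogonal to constants, \eqref{eq:friction} gives
\begin{equation}\label{eq:energy}
\dot V=(z,\Delta x+g(\dot x))-(\Delta x,\dot x)=(z,g(\dot x))\le-\kappa|z|^2.
\end{equation}
Thus $V$ is bounded, and by \eqref{eq:form} so are $z$ and $\Delta x$. Hence $x$ is global, and $\dot z=\Delta x+g(\bar v+z)$ is bounded. Also, $|z|^2$ is integrable on $[0,\infty)$ by \eqref{eq:energy}.

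We finish with a standard variant of Barb\u{a}lat's argument \cite{B}. The derivative of $|z|^3$ is at most $3|z|^2|\dot z|$ in absolute value, so it is integrable. Thus $|z|$ has a limit, which must be zero because $|z|^2$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a $C^2$ function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. With $\theta(t)=\chi(t/T)$, define
\[
w=\theta x+(1-\theta)\varphi=\varphi+\theta y,\qquad u=\ddot w-\Delta w-f(\dot w).
\]
Then $u$ is continuous, $w$ solves \eqref{eq:wave}, and $w=\varphi$ for $t\ge T$. It remains to check that $\|u(t)\|_\infty\le M$. This holds for $t\le T/2$, where $u=k(\dot x)$, and for $t\ge T$, where $u=-\Delta\bar\varphi$. In between, the product rule and \eqref{eq:damped} give
\begin{equation}\label{eq:key}
u+(1-\theta)\Delta\bar\varphi
=\theta\,g(\bar v+z)+2\dot\theta z+\ddot\theta y-f(\bar v+\theta z+\dot\theta y).
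\end{equation}
By Lemma \ref{lem:z}, $\dot y=z\to0$, so $y(t)=o(t)$. As $\dot\theta=O(T^{-1})$ and $\ddot\theta=O(T^{-2})$, each of $z$, $\dot\theta z$, $\dot\theta y$ and $\ddot\theta y$ tends to zero uniformly on $[T/2,T]$ when $T\to\infty$. So does the right side of \eqref{eq:key}, since $f$ and $g$ are continuous and vanish at $\bar v$. For all large $T$, we conclude that
\[
\|u(t)\|_\infty\le\|\Delta\bar\varphi\|_\infty+\mu=M\qquad\text{for } t\in[T/2,T].\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{sec:time}

We keep the same construction and find a rate in Lemma \ref{lem:z} by the classical perturbed energy method (see, for example, \cite{HZ}). We then insert this rate into \eqref{eq:key}.

Note that $V(0)=\rho^2/2$, so $|z|\le\rho$ by \eqref{eq:energy}. Since $L\ge12\alpha\ge6\kappa$, both $f$ and $g$ are $L$-Lipschitz on $I=[-2v_*-\rho,2v_*+\rho]$. In particular, $|g(\bar v+z)|\le L|z|$.

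\begin{lem}\label{lem:rate}
Let $\delta=\kappa/(3+L^2)$. Then $|z(t)|\le2\rho e^{-\delta t/2}$ for all $t\ge0$.
\end{lem}

\begin{proof}
Let $q$ be $x$ minus its spatial mean, and let $P=-(\Delta x,x)=-(\Delta q,q)$. The eigenvalues of $-\Delta$ are $4D^2\sum_{i=1}^n\sin^2(\pi j_i/D)$ for $j\in\{0,\dots,D-1\}^n$. For $j\ne0$ they are at least $4D^2\sin^2(\pi/D)\ge16$. Hence $|q|^2\le P$ and $|(q,z)|\le V$. Since $\dot q$ is an orthogonal projection of $z$,
\[
\frac{d}{dt}(q,z)\le|z|^2-P+L|q||z|
\le\Bigl(1+\frac{L^2}{2}\Bigr)|z|^2-\frac P2=\frac{3+L^2}{2}|z|^2-V.
\]
Set $W=V+2\delta(q,z)$. As $4\kappa\le L\le3+L^2$, we have $\delta\le1/4$, and so $V/2\le W\le2V$. The last display and \eqref{eq:energy} give $\dot W\le-2\delta V\le-\delta W$. Therefore
\[
|z(t)|^2\le4W(t)\le8V(0)e^{-\delta t}=4\rho^2e^{-\delta t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
On $[1/2,1]$, take $\chi(s)=1-p(2s-1)$, where $p(s)=10s^3-15s^4+6s^5$. Then $\chi$ is $C^2$. On $[0,1]$ we have $0\le p'\le15/8$ and $|p''|\le10/\sqrt3$, so $|\dot\theta|\le4/T$ and $|\ddot\theta|\le24/T^2$.

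Let $T$ satisfy \eqref{eq:T} and let $t\in[T/2,T]$. Lemma \ref{lem:rate} and the inequality $e^{-s}\le1/(2s)$ for $s>0$ yield
\[
\|y(t)\|_\infty\le\|w_0-\bar\varphi\|_\infty+\frac{4\rho}{\delta}=R,
\qquad
|z(t)|\le\frac{4\rho}{\delta T}\le\frac RT.
\]
Thus $\|\theta z+\dot\theta y\|_\infty\le5R/T\le v_*$, and the components of $\bar v+\theta z+\dot\theta y$ lie in $I$. The maximum norm of the right side of \eqref{eq:key} is then at most
\[
\frac{LR}{T}+\frac{8R}{T^2}+\frac{24R}{T^2}+\frac{5LR}{T}\le\frac{(6L+32)R}{T}\le\mu.
\]
This is the bound required in the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:end}

Under \eqref{eq:M} and \eqref{eq:margin}, one energy inequality and one cutoff steer the finite periodic lattice to the prescribed flock. Section \ref{sec:main} uses only that $\Delta$ is symmetric, that it vanishes on constants, and that $-(\Delta q,q)$ is nonnegative and controls $\Delta q$. Theorem \ref{thm:main} therefore holds, with the same proof, for the Laplacian of any finite graph with symmetric nonnegative weights, such as a lattice with free boundary.

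As in \cite{STT}, the method needs a control at every site and exact knowledge of the model. It does not cover targets with $\|\Delta\bar\varphi\|_\infty=M$. The time \eqref{eq:T} is only sufficient, and it depends on the mesh through $\rho$ and $\mu$.

\section{Statement of AI use}

The proofs and the text of this note were produced by an AI system.

\end{document}
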